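# A Two-Sided Supermodularity Characterization of the Arithmetic Mean in Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Hwang proved that the λ function of the labeled single-shape mean-partition problem, which records the least possible total of the means of a set of parts, is supermodular. We ask what happens when the parts are evaluated by some other mean. Among all symmetric nondecreasing means, with no continuity assumed, the arithmetic mean is the only one for which, for all shapes and data, the least total is supermodular and the greatest total is submodular. Among odd means, and among quasi-arithmetic means, the first condition alone forces the arithmetic mean. We also show that a shift-equivariant mean always gives supermodularity when each part has its own data if and only if it is a generalized Gini mean.

**Key words:** mean-partition, supermodular, quasi-arithmetic mean, generalized Gini mean

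## 1. Introduction

Let $\lambda$ be a real function on the subsets of $\{1,\dots,p\}$ which vanishes on the empty set. It is *supermodular* if

$$\lambda(I\cup J)+\lambda(I\cap J)\ge\lambda(I)+\lambda(J)\quad\text{for all } I,J,$$

and *submodular* if $-\lambda$ is supermodular. Adding the indices one at a time in some order, and recording the increments of $\lambda$, produces a $p$-vector. The convex hull of these vectors is the permutation polytope $H^\lambda$. The core $C^\lambda$ is defined by the inequalities $\sum_{i\in I}x_i\ge\lambda(I)$, with equality for the full set. Shapley [14] and Ichiishi [7] proved the two directions of

**THEOREM 1.** *$\lambda$ is supermodular if and only if $H^\lambda=C^\lambda$.*

In a labeled single-shape partition problem, $n$ elements with values $\theta_1\le\dots\le\theta_n$ are divided into parts $\pi_1,\dots,\pi_p$ of prescribed positive sizes $(n_1,\dots,n_p)$, called the *shape*. Suppose each part is evaluated by a function $T$ of its multiset of values $\theta_{\pi_i}$, and set

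$$\lambda(I)=\min_\pi\sum_{i\in I}T(\theta_{\pi_i}),\qquad \mu(I)=\max_\pi\sum_{i\in I}T(\theta_{\pi_i}).\tag{1.1}$$

Gao et al. [6] showed that $\lambda$ is supermodular when $T$ is the sum. Problems in which $T$ is the arithmetic mean $A$ were studied by Anily and Federgruen [1] and by Chang, Hwang and Rothblum [4]. Chang and Hwang [3] proved supermodularity in that case. Changing the signs of the $\theta_j$ shows that $\mu$ is then submodular.

Is this a fact about averaging in general, or about $A$? One could equally evaluate a part by its median, a trimmed mean or its geometric mean.

A *$k$-sample* is a multiset of $k$ numbers from a nondegenerate interval $\Omega$. A *mean* is a real function $T$ on samples of all sizes which is nondecreasing in each entry and satisfies $T(t,\dots,t)=t$. Thus $\min x\le T(x)\le\max x$. We assume neither continuity nor any relation between different sizes. Call $T$ *supermodular* if $\lambda$ in (1.1) is supermodular for every shape and all data in $\Omega$. The *dual* of $T$ is the mean $T^*(x)=-T(-x)$ on $-\Omega$, so $\mu$ is always submodular exactly when $T^*$ is supermodular. A mean is *odd* if $T^*=T$. A mean on $\mathbb R$ is *shift-equivariant* if adding $t$ to every entry adds $t$ to its value.

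In Section 2 we prove that $T$ and $T^*$ are both supermodular only if $T=A$, and that $A$ is the largest shift-equivariant supermodular mean. In Section 3 we determine the supermodular members of the rank-weighted and quasi-arithmetic families. In Section 4 we determine the shift-equivariant means which remain supermodular for part-dependent data. We do not classify all supermodular means.

The closest earlier results come from assignment and auction theory. Shapley [13] proved the supermodularity of optimal assignment costs, which underlies our Theorem 7. Ausubel and Milgrom [2] showed that the gross substitutes condition makes coalition values submodular, and that it is necessary when the other bidders may have arbitrary additive valuations. We adapt their converse in Section 4. It does not apply to (1.1), where all parts share one mean and one list of data.

## 2. Supermodularity

Write $a^{[j]}$ for $j$ copies of $a$. An entry of a sample is *inner* if it lies strictly between the smallest and the largest entry. A part of size one is called a *singleton*. We begin with

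**LEMMA 2.** *Let $T$ be supermodular and $m\ge0$. If $T=A$ on all $k$-samples with fewer than $m$ inner entries, then $T\le A$ on all $k$-samples with $m$ inner entries. In particular, $T\le A$ on all samples with at most two distinct values.*

*Proof.* Constant samples are trivial. Take a sample with minimum $a$, maximum $b>a$ and multiset $y$ of $m$ inner entries. Put $\ell=k-m\ge2$. The sample is one of

$$x_s=(a^{[\ell-s]},y,b^{[s]}),\qquad 0\le s\le\ell .$$

We have $T=A$ at $x_0$ and $x_\ell$, since these are constant if $m=0$ and have fewer than $m$ inner entries otherwise.

Consider the data $(a^{[\ell]},y,b^{[\ell]})$ and the shape with one part of size $k$ and $\ell$ singletons. Let $\lambda_s$ be the value of $\lambda$ on the large part together with $s$ singletons. By supermodularity, $\lambda_s$ is convex in $s$. Giving $a$ to each of these singletons shows that $\lambda_s\le sa+T(x_s)$. Hence $\lambda_s$ is at most the affine function $sa+A(x_s)$ at $s=0$ and $s=\ell$, and therefore

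$$\lambda_s\le sa+A(x_s)\quad\text{for } 0\le s\le\ell.\tag{2.1}$$

Take a partition attaining $\lambda_s$. Let $z$ be the sample in the large part and $\sigma$ the total of the $s$ singletons.

Suppose $z$ does not contain all of $y$. Then $z$ has fewer than $m$ inner entries, so

$$\lambda_s=\sigma+A(z)=\Big(1-\frac1k\Big)\sigma+\frac1k\Big(\sigma+\sum_r z_r\Big).$$

The first term is least only if the $s$ singletons all hold $a$. The second is least only if the $s+k$ values used are $(a^{[\ell]},y,b^{[s]})$. Together these conditions force $z=x_s$. Thus $\lambda_s>sa+A(x_s)$, contrary to (2.1).

Hence $z=x_r$ for some $r$. If $r\ge s$, monotonicity gives $\lambda_s\ge sa+T(x_s)$. If $r<s$, one of the $s$ singletons holds $b$, and

$$\lambda_s\ge(s-1)a+b+T(z)\ge sa+b\ge sa+T(x_s).$$

In both cases (2.1) yields $T(x_s)\le A(x_s)$. □

We can now prove the main result.

**THEOREM 3.** *Let $T$ be a mean. Then $\lambda$ is supermodular and $\mu$ is submodular for every shape and all data if and only if $T=A$.*

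*Proof.* Sufficiency is the theorem of [3], since $A^*=A$. Conversely, let $T$ and $T^*$ be supermodular. Fix $k$ and use induction on the number $m$ of inner entries, which is unchanged when a sample is negated. Lemma 2 applied to $T$ gives $T(x)\le A(x)$. Applied to $T^*$ at $-x$, it gives $T(x)\ge A(x)$. □

**COROLLARY 4.** *The arithmetic mean is the only odd supermodular mean.*

This excludes the median, the midrange, the Hodges–Lehmann estimator, and every nontrivial symmetrically trimmed mean. Note that the proof of necessity used only the shapes $(k,1,\dots,1)$.

For shift-equivariant means three parts are enough, and the conclusion has a sharp quantitative form.

**LEMMA 5.** *Let $T$ be shift-equivariant. If $I$ consists of one part of size $k$ and $s$ singletons, then*
$$\lambda(I)=\theta_1+\dots+\theta_s+T(\theta_{s+1},\dots,\theta_{s+k}).$$

*Proof.* By monotonicity we may use the $s+k$ smallest values. Raising one entry by $t$ raises $T$ by at most $t$, because raising all entries by $t$ raises it by exactly $t$. So exchanging the value in a singleton for a smaller value in the large part does not increase the total. □

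For the shape $(1,1,k)$, define the *defect*
$$\Delta=\lambda(\{1,3\})+\lambda(\{2,3\})-\lambda(\{3\})-\lambda(\{1,2,3\}).$$
Supermodularity requires $\Delta\le0$.

A mean is *rank-weighted* if, for each $k$, it equals $\sum_r w_{k,r}x_r$ on samples $x_1\le\dots\le x_k$, where the weights are nonnegative and sum to 1. For such a mean, Lemma 5 gives, with $\delta_j=\theta_{j+1}-\theta_j$,

$$\Delta=-(1-w_{k,1})\delta_1+\sum_{r=2}^k(w_{k,r}-w_{k,r-1})\delta_r-w_{k,k}\delta_{k+1}.\tag{2.2}$$

Let $G(x)=\sum_{i<j}|x_i-x_j|$.

**THEOREM 6.** *Let $T$ be a shift-equivariant mean, $k\ge2$ and $\varepsilon\ge0$. Suppose $\Delta\le\varepsilon(\theta_{k+2}-\theta_1)$ for all data. Then*
$$T(x)\le A(x)+\frac\varepsilon2\,G(x)\quad\text{for every $k$-sample } x.$$
*The bound is best possible for $\varepsilon\le 2/(k(k-1))$. In particular, $A$ is the largest shift-equivariant supermodular mean.*

*Proof.* Let $x$ have minimum $a$ and maximum $b$. Obtain $x^-$ from $x$ by changing one $b$ to $a$, and $x^+$ by changing one $a$ to $b$. Lemma 5, applied to the data $(a,x,b)$, gives
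$$2T(x)\le T(x^-)+T(x^+)+\varepsilon(b-a).$$
Direct calculation gives
$$2A(x)=A(x^-)+A(x^+),\qquad 2G(x)=G(x^-)+G(x^+)+2(b-a).$$
Hence $E=T-A-\frac\varepsilon2G$ satisfies $2E(x)\le E(x^-)+E(x^+)$.

Among the $k$-samples with entries in a given finite set, choose a maximizer $x$ of $E$ with least sum. Then $x^-$ is also a maximizer, so $x$ is constant and $E(x)=0$. Thus $E\le0$ everywhere.

For sharpness, $A+\frac\varepsilon2G$ has the rank weights $\frac1k+\frac\varepsilon2(2r-k-1)$, which are nonnegative in the stated range. It satisfies the hypothesis by (2.2). □

## 3. Other Families of Means

We now impose supermodularity on $\lambda$ alone. A rank-weighted mean with $w_{k,1}\ge\dots\ge w_{k,k}$ for every $k$ is a *generalized Gini mean* (Weymark [15]). The minimum and $A$ are examples.

**THEOREM 7.** *A rank-weighted mean is supermodular if and only if it is a generalized Gini mean. In that case $\lambda$ is supermodular even if element $j$ has a different value $\theta^i_j$ for each part $i$.*

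*Proof.* For necessity, let only one $\delta_r$ with $2\le r\le k$ be nonzero in (2.2).

Sufficiency is an instance of [13], and we include the argument. Split part $i$ into slots $(i,r)$, $1\le r\le n_i$, and charge $w_{n_i,r}\theta^i_j$ for placing element $j$ in slot $(i,r)$. By the rearrangement inequality, $\lambda(I)$ is the least cost of matching the slots of $I$ to distinct elements.

Let $M$ and $M'$ be optimal matchings for $I\cup J$ and $I\cap J$. In their union, each slot of $J\setminus I$ begins an alternating path. The other slots on this path are entered by edges of $M'$, so they belong to $I\cap J$, and the path ends at an element. Exchange $M$ and $M'$ along all these paths. This produces matchings for $I$ and for $J$ with the same total cost. □

Next consider the *quasi-arithmetic* means of Kolmogorov [8] and Nagumo [11],
$$T(x)=\varphi^{-1}\Big(\frac1k\sum_{r=1}^k\varphi(x_r)\Big),$$
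where $\varphi$ is continuous and strictly increasing. Lemma 2 does not exclude the geometric or the harmonic mean, since both lie below $A$. They fail for a different reason: they favor balanced parts, and balance can be blocked by divisibility.

For $k\ge9$, take the shape with 54 large parts of size $k$ and two singletons. Give each element $j$ a *depth* $d_j$ as follows.

| Depth | 27 | 19 | 16 | 6 | 0 |
|---|---|---|---|---|---|
| Number of elements | 2 | 54 | 54 | 162 | $54k-270$ |

The total depth is 2916. For $s=0,1,2$, let $I_s$ consist of the large parts and $s$ singletons. Supermodularity requires

$$\lambda(I_0)+\lambda(I_2)\ge2\lambda(I_1).\tag{3.1}$$

Call a partition *$s$-balanced* if

1. every singleton of $I_s$ holds depth 27;
2. every element of positive depth lies in a part of $I_s$;
3. every large part has total depth 53 or 54.

**LEMMA 8.** *An $s$-balanced partition exists for $s=0$ and $s=2$, but not for $s=1$.*

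*Proof.* We list the positive depths in the large parts. For $s=2$, put $(19,16,6,6,6)$ in each. For $s=0$, use $(27,27)$ once, $(19,19,16)$ 27 times, $(16,16,16,6)$ nine times and $(6^{[9]})$ 17 times.

For $s=1$, some large part would contain exactly one 27, and its other depths would sum to 26 or 27. But the sums of 6's, 16's and 19's below 28 are $0,6,12,16,18,19,22,24,25$. □

**THEOREM 9.** *The arithmetic mean is the only supermodular quasi-arithmetic mean.*

*Proof.* Let $T$ be supermodular and $f=\varphi^{-1}$. Lemma 2 gives $T(a,b)\le(a+b)/2$. So the continuous function $f$ is midpoint convex, and hence convex.

Suppose $f$ is not affine. Then its domain has an interior point $u$ such that $f$ is affine on no neighborhood of $u$. Choose $\eta>0$ with $[u-27\eta,u+27\eta]$ interior to the domain. Since $f$ is convex and strictly increasing, its difference quotients on this interval lie between positive constants $c$ and $c'$. Choose $k\ge9$ with $k>c'/c$. Put $t=u+53.5\,\eta/k$, and give element $j$ the value $f(t-\eta d_j)$.

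A large part of total depth $e$ has mean $F(e)=f(t-\eta e/k)$. The function $F$ is convex, and it is not affine on $[53,54]$. Put $\gamma=F(53)-F(54)$, so that $0<\gamma\le c'\eta/k<c\eta$. With $C=F(53)+53\gamma$, we have, for integers $0\le e\le27k$,
$$F(e)\ge C-\gamma e,\quad\text{with equality exactly when } e\in\{53,54\}.$$
Indeed, equality at a third integer would make $F$ affine on $[53,54]$. Put $C'=f(t-27\eta)+27\gamma$. Since $\gamma<c\eta$, a singleton of depth $d$ has mean
$$f(t-\eta d)\ge C'-\gamma d,\quad\text{with equality exactly when } d=27.$$

Summing over the parts of $I_s$ gives
$$\lambda(I_s)\ge54C+sC'-2916\gamma,$$
with equality if and only if an $s$-balanced partition exists. The right side is affine in $s$, so Lemma 8 contradicts (3.1). Hence $f$ is affine and $T=A$. □

The same configuration gives a local test for means of any form.

**THEOREM 10.** *Let $T$ be a supermodular mean, $k\ge9$, and $t$ an interior point of $\Omega$. If $T$, as a function of $k$ variables, is twice differentiable at $(t,\dots,t)$, then its Hessian vanishes there.*

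*Proof.* Symmetry and the identity $T(u,\dots,u)=u$ give, for some $\beta$,
$$T(t+\xi_1,\dots,t+\xi_k)=t+A(\xi)+\beta\Big[\Big(\sum\xi_r\Big)^2-k\sum\xi_r^2\Big]+o(|\xi|^2).$$
The bracket is negative for nonconstant $\xi$, so Lemma 2 gives $\beta\ge0$. Suppose $\beta>0$, and give element $j$ the value $t-\eta d_j$ with $\eta>0$ small.

For a given partition, let $e_i$ be the total depths of the large parts and $\sigma$ the total depth of the singletons of $I_s$. The total of the means in $I_s$ is
$$(54+s)t-\eta\Big(\sigma+\frac1k\sum e_i\Big)+\beta\eta^2\Big(\sum e_i^2-k{\sum}'d_j^2\Big)+o(\eta^2),$$
where $\sum'$ runs over the elements of the large parts. The first-order term is least exactly when conditions 1 and 2 hold. Under these conditions $\sigma$, $\sum e_i$ and $\sum'd_j^2$ are fixed affine functions of $s$. Hence $\lambda(I_s)$ is an affine function of $s$ plus $\beta\eta^2m_s+o(\eta^2)$, where $m_s$ is the minimum of $\sum(e_i-53)(e_i-54)$ subject to conditions 1 and 2. Lemma 8 gives $m_0=m_2=0<m_1$, contradicting (3.1) for small $\eta$. □

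Theorems 3, 7 and 9, applied also to the dual means, give the following table. "No" means failure for some shape and data.

| Mean | $\lambda$ supermodular | $\mu$ submodular |
|---|---|---|
| Arithmetic | Yes | Yes |
| Other generalized Gini | Yes | No |
| Duals of these | No | Yes |
| Remaining rank-weighted | No | No |
| Odd, not arithmetic | No | No |
| Quasi-arithmetic, not arithmetic | No | No |

## 4. A Stronger Supermodularity

Call a mean on $\mathbb R$ *totally supermodular* if $\lambda$ is supermodular for every shape and all part-dependent data $\theta^i_j$. Such data arise when the elements are vectors and each part is judged on its own linear attribute. By Theorem 7, generalized Gini means are totally supermodular.

We first show by an example that a shift-equivariant supermodular mean need not be rank-weighted. Write $u^+=\max(u,0)$, and let

$$T(x,y)=\frac{x+y}2-\frac{(|x-y|-1)^+}2,\qquad T=\min\ \text{ for all other sizes}.\tag{4.1}$$

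After a shift, assume $\theta_1\ge1$, and let $N(u)$ count the values at most $u$. Let $I$ have $q$ parts of size two and $s$ other parts. The latter act as singletons. As in Lemma 5, it is optimal for their minima to be $\theta_1,\dots,\theta_s$ and for the pairs to use the next $2q$ values.

Put $\alpha=s-N(u)$ and $\beta=s+2q-N(u+1)$. At most $\min\{(-\alpha)^+,\beta^+\}$ pairs have one value at most $u$ and the other above $u+1$. Pairing the values from the outside inward attains this bound for every $u$. Therefore
$$2\lambda(I)-(s+2q)=\int_0^\infty\!\big[\alpha^++\beta^+-\min\{(-\alpha)^+,\beta^+\}\big]\,du=\int_0^\infty(\alpha+\beta^+)^+\,du.$$
Both $\alpha$ and $\beta$ are nondecreasing modular functions of $I$. The positive part of a nondecreasing supermodular function is again nondecreasing and supermodular. So (4.1) is a supermodular mean.

We next prove that total supermodularity leaves no such examples. We use the following known result. It combines the price characterization of gross substitutes [2], their equivalence with M$^\natural$-concavity [5], and the exchange property of M$^\natural$-concave functions [9, 10].

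**THEOREM 11.** *Let $v$ be a nondecreasing function on the subsets of a finite set $E$, with $v(\emptyset)=0$. Suppose $\rho\mapsto\max_X\{v(X)-\sum_{e\in X}\rho_e\}$ is submodular on the lattice $\mathbb R_+^E$. If $|X|=|Y|$ and $e\in X\setminus Y$, then some $e'\in Y\setminus X$ satisfies*
$$v(X)+v(Y)\le v(X-e+e')+v(Y+e-e').$$

From now on fix $k\ge2$, and let $S$ denote a multiset of $k-2$ reals.

**LEMMA 12.** *If $T$ is totally supermodular, then for all $a,b,c,d$ and $S$,*
$$T(a,b,S)+T(c,d,S)\ge\min\{T(a,c,S)+T(b,d,S),\ T(a,d,S)+T(b,c,S)\}.\tag{4.2}$$

*Proof.* Take a set $E$ of $k+2$ elements and $k+2$ dummy elements. For one part of size $k$, let the elements of $E$ have the values $(a,b,c,d,S)$, and let the dummies have a larger value $B$. For $X\subseteq E$ with $|X|\le k$, let $h(X)$ be the mean of this part when it consists of $X$ and dummies. Define
$$V(\rho)=\min_{|X|\le k}\Big\{h(X)+\sum_{e\in X}\rho_e\Big\},\qquad\rho\in\mathbb R^E_+.$$

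For each $e\in E$, add a singleton whose data are 0 at $e$ and $\rho_e$ at all other elements. The value of $\lambda$ on the parts introduced so far is $V(\rho)$. Complete the shape with two more singletons of this kind, for distinct elements $e,e'$, with numbers $\rho'_e\ge\rho_e$ and $\rho'_{e'}\ge\rho_{e'}$. Including the first in $I$ replaces the argument $\rho_e$ of $V$ by $\rho'_e$ and adds the constant $\rho_e$. The second acts likewise. So supermodularity of $\lambda$ gives increasing differences of $V$ in every pair of coordinates, and $V$ is supermodular.

Let $v(X)=B-\min\{h(X'):X'\subseteq X,\ |X'|\le k\}$. The maximum in Theorem 11 equals $B-V(\rho)$, so that theorem applies. By monotonicity of $T$, we have $v(X)=B-h(X)$ when $|X|=k$. Taking $X$ and $Y$ with the values $(a,b,S)$ and $(c,d,S)$ gives (4.2). □

Setting $c=d=y$ in (4.2) shows that $D=T$ satisfies

$$D(a,b,S)+D(y,y,S)\ge D(a,y,S)+D(y,b,S)\quad\text{for all } a<y<b \text{ and all } S.\tag{4.3}$$

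**LEMMA 13.** *Let $D$ be a function on $k$-samples satisfying (4.3). Fix $a<y<b$ and a multiset $R$ of size $k-\ell$. For $i+j\le\ell$, write $D_{i,j}=D(a^{[i]},y^{[\ell-i-j]},b^{[j]},R)$ and*
$$M_{i,j}=D_{i,j}-D_{i,0}-D_{0,j}+D_{0,0}.$$
*Then $0\le M_{i,j}\le M_{i,\ell-i}$.*

*Proof.* $M_{i,j}$ is the sum of $D_{r+1,s+1}+D_{r,s}-D_{r+1,s}-D_{r,s+1}$ over $0\le r<i$ and $0\le s<j$. Each term is nonnegative by (4.3). □

**LEMMA 14.** *Let $T$ be a shift-equivariant mean satisfying (4.2). Then $\psi_j(t)=T(0^{[k-j]},t^{[j]})$ is convex in $j$ and linear in $t\ge0$.*

*Proof.* Inequality (4.2) for the pairs $(0,0)$ and $(t,t)$ gives convexity in $j$. Lemma 13 with $D=T$, $R=\emptyset$, $(a,y,b)=(0,s,s+t)$ and $i=k-j$ gives

$$\psi_j(s+t)\ge\psi_j(s)+\psi_j(t).\tag{4.4}$$

Monotonicity and shift-equivariance make $T$ Lipschitz continuous. We show that $\psi_j$ is concave.

Fix $t>0$. Call $j$ a *corner* if $j\in\{0,k\}$ or $\psi_{j-1}(t)+\psi_{j+1}(t)>2\psi_j(t)$. We claim that $\psi_j$ is affine near $t$ when $j$ is a corner. This is clear for $j=0,k$. Otherwise let $U$ and $U'$ be small open intervals around 0 and $t$. Take $a,a'\in U$ and $b,b'\in U'$, and let $S$ have $k-j-1$ entries in $U$ and $j-1$ in $U'$. By continuity, $T(a,a',S)+T(b,b',S)$ exceeds both
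$$T(a,b,S)+T(a',b',S)\quad\text{and}\quad T(a,b',S)+T(a',b,S).$$
By (4.2), each of these two sums is at least the other, so they are equal.

Thus, on $U^{k-j}\times U'^{\,j}$, the effect of changing coordinates in $U$ does not depend on the coordinates in $U'$. Since $T(a^{[k-j]},b^{[j]})=a+\psi_j(b-a)$, the difference $\psi_j(b-a)-\psi_j(b)$ is independent of $b\in U'$ for each $a\in U$. This is a local Cauchy equation for a continuous function, and the claim follows.

If $j$ is not a corner, let $i<j<i'$ be the nearest corners. Convexity in the index gives
$$\psi_j\le\frac{i'-j}{i'-i}\,\psi_i+\frac{j-i}{i'-i}\,\psi_{i'},$$
with equality at $t$. So, near every $t>0$, each $\psi_j$ lies below an affine function which touches it at $t$. A continuous function with this property is concave. As $\psi_j(0)=0$, concavity gives the reverse of (4.4). Hence $\psi_j$ is additive, and so linear. □

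**THEOREM 15.** *A shift-equivariant mean is totally supermodular if and only if it is a generalized Gini mean.*

*Proof.* Sufficiency is in Theorem 7. Conversely, Lemmas 12 and 14 give $\psi_j(t)=c_jt$, where $0=c_0\le\dots\le c_k=1$ is a convex sequence. The weights $w_{k,r}=c_{k-r+1}-c_{k-r}$ are nonnegative and nonincreasing, and they sum to 1. The corresponding rank-weighted mean $W$ agrees with $T$ on $k$-samples with at most two distinct values.

For any $u_0\le\min x$, we have $W(x)=u_0+\int_{u_0}^\infty c_{\nu(u)}\,du$, where $\nu(u)$ counts the entries of $x$ above $u$. At every $u$, the two samples on the left of (4.3) have the same unordered pair of counts as the two on the right. So $W$ satisfies (4.3) with equality, and $D=T-W$ satisfies (4.3).

We prove $D(x)=0$ by induction on the number of distinct values in $x$. Suppose $x$ contains three values $a<y<b$, and let $R$ consist of its entries different from these. In the notation of Lemma 13, $D(x)=D_{i,j}$ for some $i,j$. By induction, $D$ vanishes on the samples of that lemma which omit $a$, $y$ or $b$. Hence $M_{i,\ell-i}=0$ and $M_{i,j}=D(x)$. Lemma 13 gives $D(x)=0$. □

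In particular, (4.1) is supermodular but not totally supermodular. Our characterizations are collected below.

| Class of means | Requirement | Solutions |
|---|---|---|
| All | $T$ and $T^*$ supermodular | Arithmetic |
| Odd | Supermodular | Arithmetic |
| Quasi-arithmetic | Supermodular | Arithmetic |
| Rank-weighted | Supermodular | Generalized Gini |
| Shift-equivariant | Totally supermodular | Generalized Gini |

For comparison with Theorem 6, Páles and Pasteczka [12] derive the bound $T\le A$ from superadditivity of $T$, a hypothesis which does not involve partitions.
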